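# Every Tournament on Its Own Terms: Instance-Specific Statistical and Computational Limits for Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how hard it is to estimate a *given* matrix of pairwise comparison probabilities that satisfies strong stochastic transitivity (SST). Our benchmark is an oracle that knows the matrix up to a relabeling of the items. We attach to every SST matrix two explicit quantities, defined through partitions of the items into approximate indifference sets. The first determines the optimal risk of the oracle. The second is attained by a polynomial-time estimator, and no low-degree polynomial improves on it. These statements hold matrix by matrix, up to poly-logarithmic factors in the number of comparisons, and the lower bounds require only that the probabilities lie in $[1/4,3/4]$. We then show that adaptation has a computational cost of its own. On a certain family of matrices, exact recovery is possible in polynomial time with the oracle's information, and in unbounded time without it. Under the planted clique conjecture, every polynomial-time estimator that lacks this information has risk $n^{1-\epsilon}$, almost the minimax risk of the whole SST class.

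## 1 Introduction

The SST model for comparisons among $n$ items assumes only that a better item has a better chance against every opponent. The minimax risk for estimating its matrix of probabilities in squared Frobenius norm is of order $n$, up to logarithms [SBGW17]. A sequence of papers has brought the risk of efficient estimators down to about $n^{7/6}$ [MPW20, LM20, PCV24], and to about $n$ for matrices with few distinct values [GCV24]. See [CV25] for a survey.

Worst-case rates say little about a particular matrix. Shah, Balakrishnan and Wainwright [SBW19] initiated the study of instance-specific difficulty in this model. Their oracle knows the sizes of the indifference sets, that is, the sets of exactly tied items. They showed that its risk is governed by the largest such set, and that under the planted clique conjecture efficient estimators lose a factor of about $\sqrt n$ against it. Pananjady and Samworth [PS22] extended the theory to tensors.

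Two questions remain. First, exact ties are a coarse measure of difficulty. They disappear under small perturbations, and matrices with the same indifference sets can be easy, computationally hard, or impossible to recover. What determines the difficulty of each matrix? Second, the planted clique instance of [SBW19] is just as hard for an efficient estimator that receives the oracle's information. Is there a barrier to adaptation itself?

We address both questions with an oracle that knows everything except the ranking. This is the matrix analogue of the permutation oracle in compound decision theory [GR09]. Sharp results for it were available for special matrices, notably noisy sorting [MWR18] and a single planted submatrix [SW22, CV25]. In a related direction, Huleihel [Hul26] studies the recovery of a general subgraph planted in a random graph. An arbitrary SST matrix contains many planted structures at many scales, and finding one of them can make another easier to find.

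Our contributions are the following.

- We characterize the oracle risk of every SST matrix by a quantity $\Phi_\tau$, where $\tau$ is essentially the inverse of the number of comparisons per pair (Theorem 1).
- We give a polynomial-time estimator whose error is bounded by a second quantity $\Psi_\tau$, obtained by dropping one condition from the definition of $\Phi_\tau$ (Theorem 2).
- We prove that $\Psi_\tau$ is a lower bound for low-degree polynomial estimators, again for every matrix (Theorem 3).
- We prove that adaptation can be computationally hard even when it is statistically free and every oracle problem is easy (Theorem 4).

Section 2 describes the setting, and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2 Background and problem setting

### 2.1 Estimation from pairwise comparisons

A *profile* is a matrix $A\in[0,1]^{n\times n}$ with $A+A^T=\mathbf 1\mathbf 1^T$ whose rows satisfy $A_1\ge\dots\ge A_n$ entrywise. For a map $\varphi$ into $[n]$, write $A^\varphi_{ij}=A_{\varphi(i)\varphi(j)}$. The SST matrices are the matrices $M^*=A^\pi$, where $A$ is a profile and the permutation $\pi$ gives the rank of each item.

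We use the Poissonized sampling model of [MPW20, PCV24]. Each pair is compared a Poisson number of times with mean $\lambda\in(0,1]$, which we call the *intensity*. Thus the numbers $W_{ij}$ of wins of $i$ over $j$ are independent, with
$$W_{ij}\sim\mathrm{Poisson}(\lambda M^*_{ij}),\qquad i\ne j.$$
We write $X=W-W^T$ and $L=\lceil\log_2n\rceil$. Throughout, $n$ exceeds a universal constant.

### 2.2 Approximate indifference sets

For ranks $x\le y$, the *gap vector* is $g_{xy}=A_x-A_y\in[0,1]^n$. For an interval $I=[x,y]$ we also write $g_I=g_{xy}$. For any vector $g$, let $g(J)=\sum_{u\in J}g(u)$.

Let $\mathcal P$ be a partition of $[n]$ into intervals, called blocks, and let $P$ be the projection that averages a vector over each block. The cost of treating the blocks as indifference sets is
$$V(\mathcal P)=\|A-PAP\|_F^2.$$
We also need the *density norm* of a matrix,
$$\|E\|_{\rm den}^2=\max_{\emptyset\neq S\subseteq[n]}\frac1{|S|}\sum_{x,y\in S}E_{xy}^2 .$$

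**Definition.** The partition $\mathcal P$ is *$\tau$-stable* if
$$\|Pg_I\|^2=\sum_{J\in\mathcal P}\frac{g_I(J)^2}{|J|}\le\tau\qquad\text{for every }I\in\mathcal P. \tag{1}$$
It is *strongly $\tau$-stable* if, in addition,
$$\|A-PAP\|_{\rm den}^2\le\tau. \tag{2}$$
We set
$$\Psi_\tau(A)=\max_{\mathcal P\ \tau\text{-stable}}V(\mathcal P),\qquad \Phi_\tau(A)=\max_{\mathcal P\text{ strongly }\tau\text{-stable}}V(\mathcal P).$$

The partition into singletons always qualifies, and both quantities are nondecreasing in $\tau$. To interpret them, take $\tau\approx1/\lambda$ and suppose that the block of every item is known. Condition (1) says that counting wins against the blocks cannot split any block. Condition (2) says that no set of items has enough internal signal to be found by exhaustive search.

### 2.3 The oracle risk

The oracle risk of a profile is
$$\mathcal R(A,\lambda)=\inf_{\widehat M}\max_\pi\ \mathbb E\|\widehat M-A^\pi\|_F^2,$$
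where $\widehat M$ may depend on $A$. We define $\mathcal R_D(A,\lambda)$ in the same way, except that each entry of $\widehat M$ must be a polynomial of degree at most $D$ in $W$.

## 3 Main results

The symbols $c,c_\ell,c_u$ denote positive universal constants.

### 3.1 Risk of the oracle estimator

**Theorem 1.** *For every profile $A$,*
$$\mathcal R(A,\lambda)\le32\,\Phi_{c_uL^9/\lambda}(A)+n^{-10}.$$
*If the entries of $A$ lie in $[1/4,3/4]$, then*
$$\mathcal R(A,\lambda)\ge c_\ell\,\Phi_{c_\ell/\lambda}(A).$$

The two bounds differ by a constant factor in the risk and a poly-logarithmic factor in the intensity. The additive term is negligible, so the theorem also covers exact recovery.

### 3.2 A polynomial-time estimator

Our estimator, *Plan–Count–Match* (PCM), ranks items by weighted counts of their wins, as in [MPW20, LM20, PCV24]. To reach $\Psi_\tau$ it must continue until no block can be split. This may take polynomially many steps, so it uses the same data at every step.

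A *cut* is a triple of ranks $(x,z,y)$ with $x\le z<y$. Its *interior* is $\{x+1,\dots,y-1\}$, and its *scale* is $\lfloor\log_2(y-x)\rfloor$. A set of items *realizes* the cut if it contains every item of rank at most $x$ and no item of rank at least $y$.

Fix a list of cuts, and let $\theta=cL^2/\lambda$ for a large constant $c$.

- Ranks $u\le v$ are *close* if no listed cut has $u\le x<y\le v$. Lemma 1 below turns this relation into two partitions $\mathcal P_1,\mathcal P_2$.
- A pair of ranks $x<y$ is *separable* if $\|P_kg_{xy}\|^2\ge\theta$ for $k=1$ or $k=2$.
- Suppose that each listed cut comes with a set $S$ of items. Item $j$ is *compatible* with rank $u$ if, for every listed cut, $u\le x$ implies $j\in S$ and $u\ge y$ implies $j\notin S$.

**Step 1 (Plan).** Start from the empty list. Append an unlisted cut $(x,z,y)$ if both $(x,z+1)$ and $(z,y)$ are separable for the current list, and its interior is disjoint from those of all listed cuts of the same scale. Repeat until no cut can be appended. This step uses no data.

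**Step 2 (Count).** Give each comparison to one of its two participants by a fair coin. Let $X'_{ij}$ be the net wins of $i$ over $j$ among the comparisons given to $i$. Process the cuts in order. For each of the two pairs of the current cut, take its gap vector $g$ and the projection $P$ that made it separable, and form the weights
$$w_j=\frac{\theta}{\|Pg\|^2}\max\{(Pg)(u):\ j\text{ is compatible with }u\}. \tag{3}$$
Here compatibility refers to the earlier cuts. Let $\bar w$ be the entrywise maximum of the two weight vectors. The *score* of item $i$ is $\sum_j\bar w_jX'_{ij}$, rounded down to a multiple of $\eta=\lambda\theta/10$ and clipped to $[-2n\eta,2n\eta]$. Attach to the cut the $z$ items with the highest scores, breaking ties by label.

**Step 3 (Match).** By bipartite matching, find a permutation $\hat\pi$ that gives every item a compatible rank. Output $A^{\hat\pi}$.

If some step cannot be carried out, $\hat\pi$ is arbitrary.

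**Theorem 2.** *The PCM estimator runs in polynomial time. For every profile $A$ and ranking $\pi$, with probability at least $1-n^{-12}$,*
$$\|A^{\hat\pi}-M^*\|_F^2\le32\,\Psi_{c_uL^6/\lambda}(A).$$

### 3.3 A matching lower bound for low-degree estimators

**Theorem 3.** *Let $A$ be any profile with entries in $[1/4,3/4]$, and let $D,\tau\ge1$. If $\lambda\le c_\ell/(D^5\tau)$, then*
$$\mathcal R_D(A,\lambda)\ge\tfrac34\,\Psi_\tau(A).$$

Hence, for every such profile, the risk of PCM at intensity $\lambda$ is at most
$$43\,\mathcal R_D\Big(A,\ \frac{c\lambda}{D^5L^6}\Big)+n^{-10}.$$
Polynomials of poly-logarithmic degree are a standard proxy for efficient estimators [SW22]. The proxy has exceptions [Mao26], so Theorem 3 is evidence of hardness for general algorithms and not a proof of it. Earlier low-degree bounds under permutation priors estimate cumulants [EGV25]. Our proof instead uses an induction on the degree, which needs no information about $A$ beyond (1) and the range of its entries.

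The next proposition relates the two quantities to each other and to known rates.

**Proposition 1.** *For every profile and $0<\tau\le n$:*

(a) $\Phi_\tau\le\Psi_\tau\le\Phi_{6\sqrt{\tau n}}$;

(b) $\Psi_\tau\le2\tau n$;

(c) *if $A$ has an indifference set of size $n-m$, then $\Psi_\tau\le2m(m+2\tau)$.*

By part (a), efficiency costs the oracle at most a factor of about $\sqrt n$ in the number of comparisons, on every matrix covered by Theorem 1. By part (b), PCM never exceeds the minimax rate by more than logarithms. At $\lambda=1$, parts (b) and (c) give the rate $\min\{m^2,n\}$. The estimator of [SBW19], which does not use the profile, has rate $m\sqrt n$.

As an illustration, let the top $k$ items beat the bottom $\ell$ items with probability $\frac12+\delta$, where $k\le\ell\le n/4$, and let all other comparisons be fair. The one-block partition is stable exactly when $(k+\ell)^2\delta^2\le\tau n$. Its squared density norm is $2k\ell\delta^2/(k+\ell)\asymp k\delta^2$. These are the familiar thresholds for a planted submatrix.

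### 3.4 Negative results for adaptation

If the profile is only known to lie in a finite family, hold-out selection removes the oracle.

**Corollary 1.** *For a finite family $\mathcal A$ of profiles, a single estimator has risk at most*
$$c\,\Phi_{c_uL^9/\lambda}(A)+c\log(n|\mathcal A|)/\lambda$$
*for all $A\in\mathcal A$ and all $\pi$. The same bound with $\Psi_{c_uL^6/\lambda}$ is attained in time polynomial in $n$ and $|\mathcal A|$.*

For large families, efficient adaptation can fail. We use the following form of the planted clique conjecture. No randomized polynomial-time test distinguishes, with vanishing error, the graph $G(2m,1/2)$ from the same graph with a clique planted on $4\lceil m^{1/3}\rceil$ random vertices.

**Theorem 4.** *Let $\lambda=1$ and $\epsilon\in(0,1)$. There are finite families $\mathcal A_n$ of profiles with the following properties for large $n$.*

(a) *For every $A\in\mathcal A_n$, PCM returns $M^*$ exactly with probability at least $1-n^{-12}$.*

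(b) *Some estimator that is not told $A$ does the same.*

(c) *Under the planted clique conjecture, no polynomial-time estimator that is not told $A$ has risk at most $n^{1-\epsilon}$ for all large $n$, all $A\in\mathcal A_n$ and all $\pi$.*

In particular, under the conjecture, the side information in Theorem 2 cannot be removed.

## 4 Proofs

We begin with some elementary facts. Splitting the comparisons at random gives independent samples of lower intensity. Suppose that the variables $X_e$ are independent, each a difference of two independent Poisson variables whose means sum to $\mu$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the Chernoff bound gives
$$\mathbb P\big[\,|\langle u,X-\mathbb EX\rangle|\ge s\mu\|u\|^2+z/s\,\big]\le2e^{-z}\qquad\text{if }\|u\|_\infty\le1,\ 0<s\le1. \tag{4}$$

Skew symmetry gives $A-AP=-(A-PA)^T$. Together with the orthogonal decomposition $A-PAP=(A-PA)+P(A-AP)$, this yields
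$$\|A-PA\|_F^2\le V(\mathcal P)\le2\|A-PA\|_F^2. \tag{5}$$
Permuting first the rows and then the columns shows that, for every permutation $\rho$,
$$\|A^\rho-A\|_F^2\le4\sum_x\|A_{\rho(x)}-A_x\|^2. \tag{6}$$

The density norm is monotone in the absolute values of the entries, and it is at most the largest row norm. Permuting only the rows increases it by a factor of at most $\sqrt2$, as one sees by replacing $S$ with $S\cup\rho(S)$. Since $P$ is an average of permutation matrices,
$$\|PE\|_{\rm den}\le\sqrt2\,\|E\|_{\rm den},\qquad\|A-PAP\|_{\rm den}\le(1+\sqrt2)\|A-PA\|_{\rm den}. \tag{7}$$

### 4.1 A general upper bound, and proof of Theorem 2

Let $N(B)$ be the set of ranks that are close to some rank in $B$.

**Lemma 1.** *Given any list of cuts, one can compute in polynomial time two interval partitions $\mathcal P_1,\mathcal P_2$ such that:*

(a) *the endpoints of each block are joined by an increasing chain of at most $40L$ steps, each between close ranks;*

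(b) *each block $B$ satisfies $|N(B)|\le5|B|$;*

(c) *any two close ranks share a block of $\mathcal P_1$ or of $\mathcal P_2$.*

We analyze a slightly more general estimator, which is also needed for Theorem 1. For $\kappa\ge5$, call $w\in[0,1]^n$ a *test* for the pair $x<y$ if
$$\|w\|^2\le\kappa\theta\qquad\text{and}\qquad\sum_jw_j\,g_{xy}(\pi(j))\ge\theta. \tag{8}$$
Let $\mathcal E$ be a fixed set of pairs that is closed under widening the interval $[x,y]$, and suppose that a fixed test is supplied for each of them. We run PCM with these pairs also declared separable, using the supplied tests as their weights. Put $q=700L^2$.

**Lemma 2.** *Let $\theta\ge c\kappa L^2/\lambda$ for a large enough constant $c$, and let $\mathcal P_1,\mathcal P_2$ be the partitions of the final list.*

(a) *For every block $B$ of either partition, $g_B$ is a sum of at most $q$ gap vectors of pairs that are not separable. In particular, both partitions are $q^2\theta$-stable.*

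(b) *With probability at least $1-n^{-13}$, we have $\|A^{\hat\pi}-M^*\|_F^2\le16\,(V(\mathcal P_1)+V(\mathcal P_2))$.*

Each rank lies in the interior of at most $L$ listed cuts, so the list has at most $n(L+1)$ members. The running time is therefore polynomial, and Theorem 2 follows from Lemma 2 with $\mathcal E=\emptyset$ and $\kappa=5$.

#### 4.1.1 Proof of Lemma 1

Break $[n]$ between any two consecutive ranks that are not close. No close pair crosses such a break, so we treat each resulting segment separately.

Divide a segment greedily into intervals $G_1,\dots,G_m$, each as long as possible subject to its endpoints being close. The first elements of consecutive intervals are not close. Hence close ranks lie in the same interval or in adjacent ones.

Put $s_k=|G_k|+|G_{k+1}|$. For each positive multiple $k_0$ of $4L$ with $k_0\le m-4L$, select an index $k$ that minimizes $2^{|k-k_0|}s_k$. Since $2\le s_k\le n$, we have $|k-k_0|<L$. Minimality also gives $s_k\le2s_{k\pm1}$. Let $\mathcal P_1$ break after $G_k$ at the first, third, fifth, ... selected index, and let $\mathcal P_2$ break at the others.

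Each block consists of at most $18L$ intervals $G_k$, and chaining through their endpoints proves (a). A block $B$ that ends at a selected index $k$ contains $G_{k-1}\cup G_k$. Its neighborhood therefore extends to the right by at most $|G_{k+1}|\le2s_{k-1}\le2|B|$ ranks. The left side is symmetric, which proves (b). A close pair straddles at most one selected break, which proves (c). ∎

#### 4.1.2 Proof of Lemma 2

**Part (a).** Separability is preserved by widening a pair. Let $a<b$ be close for the final list. No pair $(x,x+1)$ inside $[a,b]$ is separable, since otherwise the cut $(x,x,x+1)$ would have been listed.

Put $t_0=a$, and let $t_k$ be the first rank in $[a,b]$ for which $(t_{k-1},t_k)$ is separable. Suppose that this sequence ends at $t_r$. We claim that $r\le8L+1$.

For odd $k<r$, put $\ell=t_{k+1}-t_{k-1}$. The cut $(t_{k-1},t_k,t_{k+1})$ cannot be appended, so its interior meets that of a listed cut of length less than $2\ell$. That cut does not lie inside $[a,b]$. Hence $t_{k-1}-a<2\ell$ or $b-t_{k+1}<2\ell$. In the first case,
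$$t_{k+1}-a+1\ge\tfrac32(t_{k-1}-a+1),$$
which can happen for at most $2L$ odd values of $k$. The second case is symmetric, and the claim follows.

None of the pairs $(t_{k-1},t_k-1)$, $(t_k-1,t_k)$ and $(t_r,b)$ is separable, and their gap vectors sum to $g_{ab}$. There are at most $17L$ of them. Lemma 1(a) now gives the bound $q$, and stability follows from the triangle inequality.

**Part (b).** Suppose that the sets attached to some initial part of the list realize their cuts. Then every item is compatible with its true rank, and only with ranks close to it. The maximum in (3) is therefore at least $(Pg)(\pi(j))$. By Lemma 1(b), the sum of its squares over $j$ is at most
$$\sum_J|N(J)|\,\frac{g(J)^2}{|J|^2}\le5\|Pg\|^2.$$
Since $\|Pg\|^2\ge\theta$, the weights (3) form a test in the sense of (8).

To handle the reuse of data, define an *ideal run*. It attaches to the cut $(x,z,y)$ all items of rank at most $x$, together with the $z-x$ highest-scoring items whose true ranks lie in the interior. These sets realize their cuts whatever the scores are, so every weight vector in the ideal run is a test.

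The following is a description-length argument in the style of [DFH+15]. The rows of $X'$ are independent, with intensity $\lambda/2$. Fix an item $i$ and condition on all other rows. Row $i$ affects the ideal run only through the scores of $i$ at the cuts whose interiors contain $\pi(i)$. These scores have at most $(4n+1)^L$ joint values. Substituting any one of these values produces a sequence of weights that does not depend on row $i$.

For each such weight vector, $\|\bar w\|^2\le2\kappa\theta$. Inequality (4) with $s=1/(20\kappa)$ shows that $\sum_j\bar w_jX'_{ij}$ is within $\eta$ of $m(\pi(i))$, where
$$m(u)=\frac\lambda2\sum_j\bar w_j\,(2A_{u,\pi(j)}-1),$$
except with probability $2e^{-\lambda\theta/(400\kappa)}$. Take a union bound over the substituted values, the cuts and the items. With probability at least $1-n^{-13}$, every score in the ideal run is within $2\eta$ of $m(\pi(i))$. Clipping is then inactive, because $|m|\le n\eta$.

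The function $m$ is nonincreasing. By (8), both $m(x)-m(z+1)$ and $m(z)-m(y)$ are at least $\lambda\theta=10\eta$. Thus an item of rank at most $x$ outscores all items of rank greater than $z$, and an item of rank at least $y$ is outscored by all items of rank at most $z$. The top $z$ items are therefore exactly the ideal set. By induction along the list, the actual run equals the ideal run.

On this event $\pi$ is a feasible matching in Step 3, and $\rho=\hat\pi\circ\pi^{-1}$ moves every rank to a close rank. If $x$ and $\rho(x)$ share a block of $\mathcal P_k$, then
$$\|A_{\rho(x)}-A_x\|^2\le2\|(A-P_kA)_{\rho(x)}\|^2+2\|(A-P_kA)_x\|^2.$$
Summing over $x$ and applying Lemma 1(c), (5) and (6) completes the proof. ∎

### 4.2 Proof of Theorem 1

#### 4.2.1 Upper bound

We use exhaustive search to supply extra tests, and show that they force the final partitions to satisfy (2). The following lemma separates the row errors of a ranking from its column errors.

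**Lemma 3.** *For a permutation $\rho$, let $F^\rho_{xy}=A_{\rho(x),y}-A_{xy}$. Then $\|F^\rho\|^2_{\rm den}\le8\|A^\rho-A\|_{\rm den}^2$.*

*Proof.* Let $E=A^\rho-A$. Process the ranks $x$ with $\rho(x)<x$ in increasing order of $z=\rho(x)$. The sets
$$\{x'\le z:\rho(x')>z\}\qquad\text{and}\qquad\{x''>z:\rho(x'')\le z\}$$
have the same size. The second consists of $x$ and some ranks processed earlier. We can therefore give $x$ a partner $x'$ from the first set that is not the partner of any other member of the second. With this rule, ranks that share a partner have disjoint intervals $[\rho(x),x)$.

Fix a set $S$, and let $x_1<\dots<x_r$ be its members with partner $x'$. Then $x'\le\rho(x_1)$ and $\rho(x')>\rho(x_r)$. By monotonicity, for every column $y$,
$$\sum_kF^\rho_{x_ky}\le A_{x'y}-A_{x_ry}\le E_{x_ry}-E_{x'y}.$$
The terms on the left are nonnegative, so their squares sum to at most $2E_{x_ry}^2+2E_{x'y}^2$. Now sum over the partners and over $y\in S$. The rows $x_r,x'$ that appear are distinct, and $S$ together with its partners has at most $2|S|$ elements. The total is therefore at most $4|S|\,\|E\|_{\rm den}^2$. Ranks with $\rho(x)>x$ are handled symmetrically. ∎

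**The search.** Reserve half of the data for PCM. Split the rest into $K=40qL$ batches of intensity $\mu=\lambda/(2K)$. Set $\kappa=2K$, and take $\theta\asymp L^5/\lambda$ large enough for Lemma 2.

Given one batch $X$, call a permutation $\sigma$ *plausible* if the following holds. For every set $T$ of items and every map $\varphi:T\to[n]$, the vector $u=(A^\varphi_{ij}-A^\sigma_{ij})_{i<j\in T}$ satisfies
$$\Big|\sum_{i<j\in T}u_{ij}\big(X_{ij}-\mu(2A^\sigma_{ij}-1)\big)\Big|\le\frac\mu2\|u\|^2+10|T|\log n.$$
By (4) and a union bound, $\pi$ is plausible with probability at least $0.9$. Suppose that both $\sigma$ and $\pi$ are plausible. Applying the condition for each, with the other as $\varphi$, gives $\mu\|u\|^2\le20|T|\log n$ for $u=A^\pi-A^\sigma$ restricted to $T$. Hence
$$\|A^\sigma-A^\pi\|_{\rm den}^2\le40\log n/\mu\le\theta.$$

Draw $\sigma$ uniformly from the plausible permutations, or from all permutations if none is plausible. By symmetry, the law of $\rho=\sigma\circ\pi^{-1}$ does not depend on $\pi$, so the oracle knows it. The event $\Omega_0=\{\|A^\rho-A\|_{\rm den}^2\le\theta\}$ has probability at least $0.9$.

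**The extra tests.** Let $\mathcal E$ consist of the pairs $x<y$ for which some fixed $v\in[0,1]^n$ satisfies
$$\|v\|^2\le2\theta,\qquad\mathbb P\big[\langle g_{xy}\circ\rho^{-1},v\rangle\ge\theta\big]\ge\frac1{2q}.$$
This set is closed under widening. The batches give independent permutations $\sigma_1,\dots,\sigma_K$. For a pair in $\mathcal E$, put $w_j=\max_kv(\sigma_k(j))$. Except with probability $n^2e^{-K/(2q)}\le n^{-18}$, all of these vectors are tests. We condition on them and apply Lemma 2. It remains to show that each final partition $\mathcal P$ satisfies (2) with $\tau=cq^2\theta\asymp L^9/\lambda$.

**Bounding the density.** Fix $B\in\mathcal P$, and put $h=g_B\circ\rho^{-1}$ and $t=q\sqrt{2\theta}$. We claim that
$$\mathbb P[\langle h,v\rangle\ge t]\le\tfrac12\qquad\text{for all }v\ge0\text{ with }\|v\|\le1. \tag{9}$$
By Lemma 2(a), $h$ is a sum of at most $q$ vectors $h'\in[0,1]^n$, each coming from a pair outside $\mathcal E$. If $\langle h,v\rangle\ge t$, then one of them has $\langle h',v\rangle\ge\sqrt{2\theta}$. Since $(a-1)_+\le a^2/4$, the vector $v'=\min\{1,\sqrt{2\theta}\,v\}$ then satisfies $\langle h',v'\rangle\ge2\theta-\theta/2\geq\theta$. For each $h'$ this has probability less than $1/(2q)$, which proves (9).

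We convert (9) into a bound on an expectation by the exhaustion argument behind Nikishin's theorem [Nik70]. Choose a maximal family of disjoint events $H_k$ of positive probability such that, for some $v_k\ge0$ in the unit ball, $\langle h,v_k\rangle\ge t/\sqrt{\mathbb P(H_k)}$ on $H_k$. The entrywise maximum $v=\max_k\sqrt{\mathbb P(H_k)}\,v_k$ lies in the unit ball, and $\langle h,v\rangle\ge t$ on $\bigcup_kH_k$. By (9), the complement $\Omega'$ of this union has probability at least $1/2$.

By maximality, $\mathbb P[\Omega',\ \langle h,v\rangle\ge s]\le t^2/s^2$ for every $s>0$ and every $v\ge0$ in the unit ball. Integrating in $s$ gives $\|\mathbb E[h\mathbf 1_{\Omega'}]\|\le2t$. The event $\Omega_B=\Omega'\cap\Omega_0$ has probability at least $0.4$, and so
$$\|\mathbb E[h\mid\Omega_B]\|\le5t.$$

Define $\bar A_{xy}=\mathbb E[A_{x,\rho^{-1}(y)}\mid\Omega_B]$, where $B$ is the block of $x$. Two rows of $\bar A$ in the block $B$ differ entrywise by at most $\mathbb E[h\mid\Omega_B]$. Hence $\|\bar A-P\bar A\|_{\rm den}\le5t$. Moreover, for all $x,y$,
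$$|A_{xy}-\bar A_{xy}|\le2.5\;\mathbb E\big[\mathbf 1_{\Omega_0}|F^{\rho^{-1}}_{yx}|\big].$$
On $\Omega_0$ we have $\|A^{\rho^{-1}}-A\|_{\rm den}^2\le\theta$, so Lemma 3 gives $\|A-\bar A\|_{\rm den}\le2.5\sqrt{8\theta}$. By (7),
$$\|A-PA\|_{\rm den}\le(1+\sqrt2)\|A-\bar A\|_{\rm den}+5t\le cq\sqrt\theta.$$
A second application of (7) proves (2). The total failure probability is at most $n^{-12}$ and the loss is at most $n^2$, which gives the stated bound. ∎

#### 4.2.2 Lower bound

Let $\mathcal P$ be strongly $\tau$-stable, with $\lambda\tau$ below a small constant. We must show that $\mathcal R(A,\lambda)\ge cV(\mathcal P)$. For matrices with entries at least $1/4$, the laws of the data satisfy
$$D_{\rm KL}(\mathbb P_M\|\mathbb P_{M'})\le4\lambda\|M-M'\|_F^2. \tag{10}$$

**Removing small blocks.** Let $b=1024$, and obtain $\mathcal P'$ by splitting each block of size less than $b$ into singletons. For $g\ge0$ we have $\|P'g\|^2\le b\|Pg\|^2$. With $\Delta=A-PAP$, we also have $A-P'AP'=\Delta-P'\Delta P'$. By (7), $\mathcal P'$ is therefore strongly $b\tau$-stable.

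Each small block satisfies $\|g_I\|^2\le b\tau+\|g_I-P'g_I\|^2$, and the last terms sum to at most $2V(\mathcal P')$. The small blocks with $\|g_I\|^2>2b\tau$ thus have $\sum_I\|g_I\|^2\le4V(\mathcal P')$. Let $\mathcal I$ be the set of remaining small blocks. By (5),
$$V(\mathcal P)\le(2+8b)V(\mathcal P')+2b\sum_{I\in\mathcal I}\|g_I\|^2.$$

To bound the last sum, use the prior that swaps the two end ranks of each $I\in\mathcal I$ independently with probability $1/2$. By (6) and (10), one swap changes the law of the data by a divergence of at most $64b\lambda\tau\le1/2$. It changes the row of the first item of $I$ from a rearrangement of one end row of $I$ to a rearrangement of the other. By the rearrangement inequality, these rows are at distance at least $\|g_I\|$. Le Cam's two-point bound, applied to each of these rows, gives $\mathcal R\ge c\sum_{I\in\mathcal I}\|g_I\|^2$.

We may therefore assume that every block is a singleton or has size at least $b$. Write $V=\|\Delta\|_F^2$.

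**Lemma 4.** *Under this assumption, let $\sigma$ be uniform among the permutations that preserve each block, and let $s=1/(20480\tau)$. Then $\mathbb E\,e^{s\langle\Delta,\Delta^\sigma\rangle}\le e^{sV/2}$.*

Give $\pi$ the law of $\sigma$. By (10) with $M'=PAP$, the mutual information between $\pi$ and the data is at most $4\lambda V$. For any block-preserving estimator $\hat\pi$, the Donsker–Varadhan inequality and Lemma 4 give
$$s\,\mathbb E\langle\Delta^\pi,\Delta^{\hat\pi}\rangle\le4\lambda V+sV/2.$$
If $\lambda\le s/16$, it follows that $\mathbb E\|A^{\hat\pi}-A^\pi\|_F^2\ge V/2$. Rounding an arbitrary estimator to the nearest such $A^{\hat\pi}$ multiplies its loss by at most four. Hence $\mathcal R\ge V/8$. ∎

#### 4.2.3 Proof of Lemma 4

By (2), every set $S$ contains a rank $x$ with $\sum_{y\in S}\Delta_{xy}^2\le\tau$. Remove such ranks one at a time. Let $B_{xy}=\Delta_{xy}$ if $y$ is removed after $x$, and $B_{xy}=0$ otherwise. Then $\Delta=B-B^T$, and each row of $B$ has squared norm at most $\tau$. By (1), so does each row of $\Delta P$. Since $P\Delta P=0$, the matrix
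$$G=\Delta P+(\mathrm{Id}-P)B(\mathrm{Id}-P)$$
satisfies
$$\Delta=G-G^T,\qquad PG=0,\qquad\|G_x\|^2\le5\tau,\qquad\|G\|_F^2\le2V.$$

Let $G_0$ be $G$ with its diagonal set to zero. The map $E\mapsto E-E^T$ has norm $2$ and sends $G_0^\sigma$ to $\Delta^\sigma$. Therefore
$$\mathbb E\langle\Delta,\Delta^\sigma\rangle^k=\|\mathbb E(\Delta^\sigma)^{\otimes k}\|^2\le4^k\|\mathbb E(G_0^\sigma)^{\otimes k}\|^2=4^k\,\mathbb E\langle G_0,G_0^\sigma\rangle^k.$$
We now apply the usual decoupling by a uniformly random set $S\subseteq[n]$. With $t=16s$, Jensen's inequality gives
$$\mathbb E\,e^{s\langle\Delta,\Delta^\sigma\rangle}\le\mathbb E\,e^{tZ},\qquad Z=\sum_{x\in S}\sum_{y\notin S}G_{xy}G_{\sigma(x)\sigma(y)}.$$

Condition on $S$ and on the values of $\sigma$ outside $S$, and let $\bar Z$ be the conditional mean of $Z$. Reveal $\sigma(x)$ for $x\in S$ in decreasing order of $\|G_x\|$. Two possible values of $\sigma(x)$ can be coupled by a swap with a later element. The martingale increment at $x$ thus lies in an interval of length $4\|G_x\|\sqrt{5\tau}$. By Hoeffding's lemma,
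$$\mathbb E\,e^{tZ}\le e^{20t^2\tau V}\,\mathbb E\,e^{t\bar Z}.$$

Put $Q_I(S)=\|\sum_{x\in S\cap I}G_x\|^2/|S\cap I|$, with $0/0=0$. By Cauchy–Schwarz,
$$\bar Z\le\tfrac12\sum_I\big(Q_I(S)+Q_I(\sigma(S))\big).$$
Since $\sigma(S)$ has the same law as $S$, we get $\mathbb Ee^{t\bar Z}\le\prod_I\mathbb Ee^{tQ_I(S)}$.

Singleton blocks contribute nothing, because $PG=0$. For any other block, put $v=\sum_{x\in I}\|G_x\|^2\le5\tau|I|$, and note that $Q_I\le v$. If $|S\cap I|\ge|I|/4$, then $PG=0$ gives $Q_I\le\|\sum_{x\in I}\varepsilon_xG_x\|^2/|I|$, where $\varepsilon_x=\pm1$ records membership in $S$. The opposite event has probability at most $e^{-|I|/8}$. Gaussian linearization gives $\mathbb E\exp(a\|\sum_x\varepsilon_xG_x\|^2)\le e^{2av}$ whenever $0\le4av\le1$. Since $t\tau\le1/80$,
$$\mathbb E\,e^{tQ_I}\le e^{2tv/|I|}+e^{-|I|/8}(e^{tv}-1)\le e^{2tv/|I|}+tv\,e^{-|I|/16}\le e^{8tv/|I|}.$$
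Altogether, $\log\mathbb Ee^{tZ}\le20t^2\tau V+16tV/b=sV/2$. ∎

### 4.3 Proof of Theorem 3

Let $\mathcal P$ be $\tau$-stable, let $\pi$ be uniform among the permutations that preserve its blocks, and put $M=A^\pi$. Then $\mathbb EM=PAP$, so $\sum_{i,j}\operatorname{Var}(M_{ij})=V(\mathcal P)$.

Let $f$ be a polynomial of degree at most $D$ in $W$. Let $h(m)$ be its mean when the $W_e\sim\mathrm{Poisson}(\lambda m_e)$ are independent, with $e$ ranging over ordered pairs. Then $h$ is a polynomial of degree at most $D$, and $\partial^\alpha h=\lambda^{|\alpha|}\mathbb E\nabla^\alpha f$, where $\nabla$ denotes forward differences. For any polynomial $h$, define
$$\|h\|_*^2=\sum_\alpha\frac{\nu^{|\alpha|}}{\alpha!}\big(\mathbb E\,\partial^\alpha h(M)\big)^2,\qquad\nu=\frac1{4\lambda}.$$

The first step is a Poisson version of the Jensen argument of [SW22]. Write $W=Z+Z'$, where the $Z_e$ are independent $\mathrm{Poisson}(\lambda/4)$ variables, independent of $(M,Z')$. The orthonormal Charlier polynomials $\chi_\alpha(Z)$ satisfy
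$$\mathbb E[\chi_\alpha(Z)f(W)]=(\lambda/4)^{|\alpha|/2}\,\mathbb E[\nabla^\alpha f(W)]/\sqrt{\alpha!}.$$
Bessel's inequality gives the first bound below. The second follows from the binomial theorem and $(1+1/D)^D\le e$, and it holds for every $h$ of degree at most $D$:
$$\|h\|_*^2\le\mathbb Ef^2,\qquad\sum_\beta\frac{(\nu/D)^{|\beta|}}{\beta!}\|\partial^\beta h\|_*^2\le e\|h\|_*^2. \tag{11}$$

A *pinning* is an event of positive probability that specifies the ranks of some items. Put $r=2D+2$.

**Lemma 5.** *If $h$ has degree at most $k\le D$ and the pinning $U$ involves at most $r-2k$ items, then*
$$\big|\mathbb E[h(M)\mid U]-\mathbb Eh(M)\big|\le\tfrac12\|h\|_*.$$

Apply the lemma to the polynomial $h$ associated with $f-\mathbb Ef$, pinning two items $i$ and $j$. By (11), we obtain $|\operatorname{Cov}(f,M_{ij})|\le\frac12\operatorname{sd}(f)\operatorname{sd}(M_{ij})$. Hence $\mathbb E(f-M_{ij})^2\ge\frac34\operatorname{Var}(M_{ij})$. Summing over $i,j$ proves the theorem.

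#### 4.3.1 Proof of Lemma 5

We use induction on $k$. The case $k=0$ is trivial. Remove the pins one at a time. It then suffices to show that moving one pinned item $i$ from rank $x$ to another available rank $x'$ in its block $I$ changes the conditional mean by at most $\|h\|_*/(2r)$.

Couple the two conditional laws by exchanging the ranks of $i$ and $i'=\pi^{-1}(x')$. Condition also on the identity of $i'$, which adds one pin. Let $M+H$ be the matrix after the exchange. Then
$$h(M+H)-h(M)=\sum_{0<|\beta|\le k}\partial^\beta h(M)\,H^\beta/\beta!.$$

The matrix $H$ is supported on pairs that meet $\{i,i'\}$. Assign each such pair to its other member $j$, and assign $(i,i')$ and $(i',i)$ to $i'$. Every item receives at most four ordered pairs. For a pair $e$ assigned to $j$, the entry $H_e$ is determined by $\pi(j)$ and satisfies $|H_e|\le1$. If $j$ is not pinned, then also $|H_e|\le g_I(\pi(j))$.

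Fix $\beta$, and let $J(\beta)$ be the set of items to which its pairs are assigned. Pinning these items as well determines $H^\beta$. The number of pins is then at most
$$r-2k+1+|\beta|\le r-2(k-|\beta|).$$
By the induction hypothesis, the conditional mean of $\partial^\beta h(M)$ is at most $\frac32\|\partial^\beta h\|_*$ in absolute value.

Given fewer than $r$ pins, an unpinned item in a block $J$ is uniform on at least $\max\{1,|J|-r+1\}\ge|J|/r$ ranks. Put $a_j=r\,g_I(J)/|J|$ for such an item, and $a_j=1$ for an item that was already pinned. Revealing the ranks one at a time bounds the conditional mean of $|H^\beta|$ by $\prod_{j\in J(\beta)}a_j$. By stability,
$$\sum_ja_j^2\le r+r^2\tau\le2r^2\tau.$$

By Cauchy–Schwarz and (11), the change in the conditional mean is at most
$$\frac32\sum_{\beta\ne0}\frac{\|\partial^\beta h\|_*}{\beta!}\prod_{j\in J(\beta)}a_j\ \le\ \frac{3\sqrt e}2\,\|h\|_*\Big(\prod_j\big(1+(e^{4D/\nu}-1)a_j^2\big)-1\Big)^{1/2}.$$
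When $\lambda\tau D^5$ is small enough, the right side is at most $c\sqrt{D\lambda r^2\tau}\,\|h\|_*\le\|h\|_*/(2r)$. ∎

### 4.4 Proofs of Proposition 1 and Corollary 1

Let $\mathcal P$ be $\tau$-stable.

**Part (a).** We have $\|g_I\|^2\le g_I([n])\le\sqrt n\,\|Pg_I\|\le\sqrt{\tau n}$. This bounds the squared row norms of $A-PA$, and the claim follows from (7).

**Part (b).** We use a discrete form of the planar Sobolev inequality. Let $(x,y)$ be uniform on a cell $I\times J$, and let $a(x)$ and $b(y)$ be the row and column means of $A$ on this cell. Their ranges are $\alpha=g_I(J)/|J|$ and $\beta=g_J(I)/|I|$. The analysis-of-variance decomposition gives
$$\operatorname{Var}(A_{xy})=\operatorname{Var}a+\operatorname{Var}b+\mathbb E\big[(A_{xy}-b(y))(A_{xy}-a(x))\big].$$
The last term is at most $\mathbb E[g_I(y)g_J(x)]=\alpha\beta$, so the variance is at most $\alpha^2+\beta^2$. Summing over cells yields
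$$V(\mathcal P)\le2\sum_I|I|\,\|Pg_I\|^2\le2\tau n.$$

**Part (c).** If $m>n/2$, use part (b). Otherwise, $g_I$ equals a constant $d$ on the indifference set, and $d^2(n-m)^2/n\le\|Pg_I\|^2\le\tau$. Thus $\|g_I\|^2\le2\tau+m$. Compare the rows of each block with one fixed row of that block, taken from the indifference set when possible. This gives $\|A-PA\|_F^2\le m(m+2\tau)$, and (5) completes the proof. ∎

For Corollary 1, use half of the data to compute one candidate $M$ for each profile in $\mathcal A$. On the other half, of intensity $\mu=\lambda/2$, select the candidate that minimizes $\|X-\mu(2M-\mathbf 1\mathbf 1^T)\|_F$. Let $u$ and $u_0$ be the errors, above the diagonal, of the selected candidate and of the candidate for the true profile. Then
$$\mu\|u\|^2-\langle u,X-\mathbb EX\rangle\le\mu\|u_0\|^2-\langle u_0,X-\mathbb EX\rangle.$$
By (4) with $s=1/2$, we have $\|u\|^2\le3\|u_0\|^2+8z/\mu$ except with probability $2|\mathcal A|e^{-z}$. Take $z=\log(2n^2|\mathcal A|)$. ∎

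### 4.5 Proof of Theorem 4

We may assume that $\epsilon$ is rational. Put
$$m=\lfloor n^{\epsilon/5}\rfloor,\qquad k=\lceil m^{1/3}\rceil,\qquad w=\lceil m^{1.9}\rceil,\qquad\delta=\frac1{4(m+1)}.$$
Then $w\delta^2\asymp m^{-0.1}$, and $kw\delta^2\ge m^{0.2}$ for large $n$.

A *division* consists of $m^3$ strong items followed by groups $G_1,\dots,G_m$ of $w$ weak items each. Its size is $n_0\asymp m^3$. It has a set $U$ of special strong items, ranked first, and a set $S\subseteq[m]$. Both sets have size between $k$ and $3k$. A strong item $i$ beats an item of $G_b$ with probability
$$\tfrac12+b\delta+\delta\,\mathbf 1\{i\in U,\ b\in S\}.$$
All other comparisons within the division are fair.

A profile in $\mathcal A_n$ consists of $\lfloor n/n_0\rfloor-1$ such divisions, each with its own $|U|$ and $S$. The remaining items form a last division in which all comparisons are fair. An earlier division beats a later one with probability one. The rows of this matrix are nonincreasing, as required.

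**Part (a).** We show that $\Psi_\tau(A)=0$ for $\tau=c_uL^6$. Let $\mathcal P$ be $\tau$-stable.

If a block $I$ meets several divisions, then $g_I\ge1/4$ on each of them. The term $J=I$ in (1) shows that every such block has at most $16\tau$ elements. The blocks meeting any one division thus have total size at most $3n_0$. By Cauchy–Schwarz, $\|Pg_I\|^2\ge(n_0/4)^2/(3n_0)>\tau$, a contradiction. So each block lies within one division.

Suppose that a block meets two of the classes "strong", $G_1,\dots,G_m$. Then $g_I\ge\delta$ on all ordinary strong items, and $\|Pg_I\|^2\ge(\delta m^3/2)^2/n_0>\tau$. Hence each $G_b$ is a union of blocks.

A block containing both special and ordinary items would now have $\|Pg_I\|^2\ge kw\delta^2>\tau$. Every block therefore consists of identical rows, and $V(\mathcal P)=0$. Theorem 2 gives the claim.

**Part (b).** Each step below fails with probability $n^{-\omega(1)}$. The divisions, in order, are the strongly connected components of the directed graph of wins.

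Within a division, the expected net wins of different classes differ by at least $cm^2$, while their standard deviations are $O(m^{3/2})$. By (4), sorting by net wins identifies the classes.

Finally, estimate $(U,S)$ by least squares. A competitor with $\max\{|U\triangle U'|,|S\triangle S'|\}=r$ differs from the truth by $\delta$ on at least $rkw$ pairs. By (4), it fits at least as well as the truth with probability at most $2e^{-rkw\delta^2/4}$. There are at most $(n+1)^{2r}$ such competitors, so a union bound completes the proof.

**Part (c).** Take a planted clique instance on $2m$ vertices. Identify its first $m$ vertices with $m$ of the strong items of a division, and the other $m$ with the groups. We use a rejection kernel, as in [BBH18].

Let $\mathbb P_b$ and $\mathbb Q_b$ be the laws of the data between one strong item and $G_b$, at winning probabilities $\frac12+b\delta$ and $\frac12+(b+1)\delta$ respectively. For $s=m^{0.05}$, a direct Poisson calculation gives
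$$\mathbb E_{\mathbb Q_b}(d\mathbb Q_b/d\mathbb P_b)^s=e^{O(s^2w\delta^2)}=O(1).$$
Let $\mathbb Q_b'$ be $\mathbb Q_b$ conditioned on the likelihood ratio being at most $3/2$. By Markov's inequality, $\mathbb Q_b'$ is within $m^{-\omega(1)}$ of $\mathbb Q_b$ in total variation, and $\mathbb Q_b'\le2\mathbb P_b$.

If the edge $(i,b)$ is present, draw the corresponding data from $\mathbb Q_b'$. Otherwise draw them from $2\mathbb P_b-\mathbb Q_b'$. Both laws can be sampled by rejection in polynomial time, with negligible error. A fair edge produces the law $\mathbb P_b$, and a clique edge produces $\mathbb Q_b'$. All other data in the division have known laws.

In the planted case, this simulates a division in which $U$ and $S$ are the two parts of the clique. Their sizes lie in $[k,3k]$ with probability $1-o(1)$, and we condition on this event. Generate the other divisions independently from the same conditional distribution, and insert the simulated one at a uniformly random position among them.

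An estimator with risk at most $n^{1-\epsilon}$ has expected squared error $O(n_0n^{-\epsilon})=O(m^{-2})$ on the inserted division. Average its output over each set $\{i\}\times G_b$, and threshold at $\frac12+(b+\frac12)\delta$. This recovers $U\times S$ unless the squared error is at least $w\delta^2/4$, an event of probability $o(1)$.

Declare that a clique is present if the recovered set is a complete bipartite subgraph of the input with at least $k$ vertices on each side. Without a planted clique, such a subgraph exists with probability at most $m^{2k}2^{-k^2}=o(1)$. Since $n$ is polynomial in $m$, this test contradicts the conjecture. ∎

## 5 Conclusions

The difficulty of an SST matrix is described by its approximate indifference sets. Condition (1) describes what counting and low-degree polynomials cannot resolve, and conditions (1) and (2) together describe what no estimator can resolve. Ignorance of the profile is a further source of computational hardness.

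Several questions remain open. We have not optimized the logarithmic factors, and probabilities near $0$ or $1$ may call for a Hellinger version of stability. Restricting (2) to sets of size at most $k$ interpolates between $\Psi_\tau$ and $\Phi_\tau$, and we conjecture that it describes the risk achievable in time about $n^k$. Finally, our results do not settle the worst-case rate of efficient estimators when the profile is unknown.
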